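# On the Uncontrollable Modes of Matrix-weighted Networks with a Given Quotient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks what the quotient of a consensus network over an almost equitable partition reveals about the modes that no input can reach. Networks are undirected, with positive semi-definite $d\times d$ weights. Suppose that the leader forms its own cell, that the quotient weights out of the follower cells are fixed, and that the size of the network is free. We show that the possible uncontrollable eigenvalues fill a half-line, open or closed, whose endpoint is the value of an explicit semidefinite program. For scalar weights the endpoint is the slowest rate of the quotient. For positive definite $2\times2$ weights it can be exponentially smaller in the number of cells. We also count the undamped modes when the quotient is connected through positive definite edges. There are at most $d$ times the greatest common divisor of the cell sizes if the weights commute. In general the bound is $d$ times the smallest cell size, and for all cell sizes it is attained for suitable $d$.

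## I. Introduction

Node partitions are a standard explanation for the loss of controllability in multi-agent networks [2]–[5]. If the leader is a cell of an almost equitable partition, its input moves only the cell averages, which evolve on the quotient graph. For a connected network with scalar weights this loss is harmless, since the deviations from the averages decay [3]. By the Perron–Frobenius theorem, they decay at least as fast as the slowest mode of the quotient with the leader held fixed.

Pan, Shao, Mesbahi, Xi and Li [1] introduced almost equitable partitions and quotients for matrix-weighted networks. They bounded the dimension of the controllable subspace, and they found uncontrollable inputs from the greatest common divisor of the cell sizes. Later work extends such dimension bounds to signed networks of linear agents [6], to strong structural controllability [7] and to component failures [8]. These bounds do not say how the uncontrollable part behaves. This matters because a connected matrix-weighted network can have undamped modes other than consensus [9], [10].

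We therefore ask: *given the quotient, how slow can the uncontrollable modes be, and how many modes can be undamped?* We are not aware of earlier work on this question for matrix weights. The answers are as follows.

- With a singleton leader cell and free cell sizes, the infimum of the uncontrollable eigenvalues is the value $\lambda_\star$ of a semidefinite program, and every larger number occurs (Theorem 8).
- Cells of size proportional to $N$ come within $O(\log\log N/N)$ of $\lambda_\star$, for bounded weighted degree. Among bounds independent of $d$ and of the number of cells, this is optimal up to the factor $\log\log N$ (Theorems 7 and 11).
- For quotients connected through positive definite edges, the greatest common divisor limits the nullity of the Laplacian when the weights commute. Otherwise it must be replaced by the smallest cell size (Theorem 13).

Several ideas come from elsewhere. Lemma 6 is a form of the rank-one decomposition of Sturm and Zhang [11]. Theorem 8 is analogous to the losslessness of scalings in robust control [12], and to the approximation of unitary representations of free groups by finite ones [13]. The Gaussian sampling in Theorem 7 and the rank obstruction in Theorem 11 follow the pattern of rank-constrained Grothendieck problems [14]. Lemma 12 uses harmonic tight frames [15], and projections then take the place of labels, as in quantum graph colouring [16].

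Notation is fixed in §II and the problem is stated in §III. Matching lower and upper bounds are proved in §IV and §V. Undamped modes are counted in §VI. Three examples appear in §VII, and §VIII concludes.

## II. Preliminaries

Write $\underline n=\{1,\dots,n\}$, and $\|z\|_M=(z^\top Mz)^{1/2}$ for $M\succeq0$. We use two published results.

The first is a case of Sion's minimax theorem [17]. If $\mathcal S$ is compact and convex, $\mathcal T$ is convex, and $F$ is continuous and affine in each argument, then $\min_{\mathcal S}\sup_{\mathcal T}F=\sup_{\mathcal T}\min_{\mathcal S}F$.

For the second, let $\xi_{(1)}\le\dots\le\xi_{(N)}$ be $N$ independent standard normal variables after sorting, and let $G$ be the normal quantile function. Bobkov and Ledoux [18, Ch. 6] bound the mean squared Kantorovich distance between the sample and the normal law:
$$\sum_{n=1}^N\int_{(n-1)/N}^{n/N}\mathbb E\big(\xi_{(n)}-G(u)\big)^2du\le C\,\frac{\log\log N}{N},\qquad N\ge3,$$
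where $C$ is an absolute constant. The integrand is at least $\operatorname{Var}\xi_{(n)}$, so
$$\varepsilon_N:=\frac1N\sum_{n=1}^N\operatorname{Var}\xi_{(n)}\le C\,\frac{\log\log N}{N}.\tag{1}$$

## III. Problem Formulation

A matrix-weighted network has a finite node set $\mathcal V$ and real symmetric $d\times d$ weights $A_{uv}=A_{vu}\succeq0$. Its edges are the pairs with nonzero weight. Its Laplacian $L$ is the symmetric matrix with
$$x^\top Lx=\sum_{\{u,v\}}\|x_u-x_v\|_{A_{uv}}^2 .$$
In particular,
$$Lx=0\iff A_{uv}x_u=A_{uv}x_v\ \text{ for all }u,v.\tag{2}$$

The dynamics are $\dot x=-Lx+B\boldsymbol u$. An eigenvalue of $L$ is *uncontrollable* if it has an eigenvector $x$ with $B^\top x=0$. The network is stabilizable if and only if $0$ is not an uncontrollable eigenvalue.

**Definition 1** ([1]). A partition $\pi$ of $\mathcal V$ into cells $\mathcal V_i$ is *almost equitable* if, for $i\ne j$, the matrix $D_{ij}=\sum_{v\in\mathcal V_j}A_{uv}$ is the same for all $u\in\mathcal V_i$. The matrices $D_{ij}$ are the weights of the quotient graph.

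Summing over $u$ gives $|\mathcal V_i|D_{ij}=|\mathcal V_j|D_{ji}$. Weights inside a cell are unrestricted.

Until §VI there is one leader $v_0$, so that $B^\top x=x_{v_0}$, and the cells are $\mathcal V_0=\{v_0\},\mathcal V_1,\dots,\mathcal V_s$. The cell averages satisfy
$$\dot{\bar x}_i=-\sum_{j\ne i}D_{ij}(\bar x_i-\bar x_j),\qquad i\in\underline s,\tag{3}$$
while the input assigns $\dot{\bar x}_0$ freely. The weights $D_{0j}$ enter only the leader's own equation, so we do not prescribe them.

**Definition 2.** A *quotient* $\mathcal D$ is a family of matrices $D_{ij}\succeq0$, with $i\in\underline s$, $0\le j\le s$ and $j\ne i$, such that $q_iD_{ij}=q_jD_{ji}$ for $i,j\in\underline s$ and some positive integers $q_i$. A *realization* of $\mathcal D$ is a network with an almost equitable partition as above that has these weights. The set of uncontrollable eigenvalues of all realizations is denoted by $\Sigma(\mathcal D)$.

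We fix the $q_i$ and put
$$W_{ij}=q_iD_{ij},\qquad \Delta=\max_{i\in\underline s}\Big\|\sum_{j\in\underline s\setminus\{i\}}D_{ij}\Big\|.$$
If the quotient graph is connected, so is every realization.

The vectors that are constant on cells form an $L$-invariant subspace. Hence so does their orthogonal complement,
$$\mathcal H=\Big\{x:\ x_{v_0}=0,\ \ \sum_{v\in\mathcal V_i}x_v=0\ \text{ for } i\in\underline s\Big\}.$$
We call the eigenvalues of $L$ on $\mathcal H$ *transverse*. They are all uncontrollable.

All realizations share the averaged dynamics (3), and our problem is to determine $\Sigma(\mathcal D)$. Several leaders, each with its own cell and input, are handled by letting $D_{i0}$ be the total weight from a node of $\mathcal V_i$ to the leaders. The proofs are unchanged, since all vectors used vanish at the leaders.

## IV. Lower Bound on the Uncontrollable Eigenvalues

We attach a scalar to each ordered pair of follower cells.

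**Definition 3.** Let $\mathcal T$ be the set of families $t=(t_{ij})_{i\ne j\in\underline s}$ with $\begin{bmatrix}t_{ij}&1\\1&t_{ji}\end{bmatrix}\succeq0$. Put
$$M_i(t)=D_{i0}+\sum_{j\in\underline s\setminus\{i\}}(1-t_{ij})D_{ij},$$
$$\lambda_\star=\sup\{\lambda:\ t\in\mathcal T,\ M_i(t)\succeq\lambda I\text{ for all }i\in\underline s\}.\tag{4}$$

This is a semidefinite program whose size depends only on $s$ and $d$. To state its dual, let $\mathcal S$ be the set of tuples $Q=(Q_1,\dots,Q_s)$ of positive semi-definite matrices with $\sum_iq_i\operatorname{tr}Q_i=1$. Write $\alpha_{ij}=\sqrt{\operatorname{tr}(W_{ij}Q_i)}$ and
$$\Phi(Q)=\sum_{i=1}^s\alpha_{i0}^2+\sum_{1\le i<j\le s}(\alpha_{ij}-\alpha_{ji})^2 .$$

**Lemma 4.** *Let $F(Q,t)=\sum_iq_i\operatorname{tr}(M_i(t)Q_i)$. Then $\sup_{t\in\mathcal T}F(Q,t)=\Phi(Q)$, and $\lambda_\star=\min_{\mathcal S}\Phi\ge0$.*

*Proof.* We have
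$$F(Q,t)=\sum_i\alpha_{i0}^2+\sum_{i<j}\big(\alpha_{ij}^2+\alpha_{ji}^2-t_{ij}\alpha_{ij}^2-t_{ji}\alpha_{ji}^2\big).$$
The infimum of $t_{ij}\alpha_{ij}^2+t_{ji}\alpha_{ji}^2$ over positive pairs with $t_{ij}t_{ji}\ge1$ is $2\alpha_{ij}\alpha_{ji}$. This proves the first claim. Since $\min_{Q\in\mathcal S}F(Q,t)=\min_i\lambda_{\min}(M_i(t))$, the minimax theorem gives the second. ∎

**Theorem 5.** *In any realization of $\mathcal D$, let $x$ be a unit vector with $x_{v_0}=0$, and put $Q_i=q_i^{-1}\sum_{v\in\mathcal V_i}x_vx_v^\top$. Then*
$$x^\top Lx\ge\Phi(Q)\ge\lambda_\star .$$
*In particular, every uncontrollable eigenvalue is at least $\lambda_\star$.*

*Proof.* Let $t\in\mathcal T$. For $u\in\mathcal V_i$ and $v\in\mathcal V_j$ in distinct follower cells, the Cauchy–Schwarz inequality and $t_{ij}t_{ji}\ge1$ give
$$\|x_u-x_v\|^2_{A_{uv}}\ge(1-t_{ij})\|x_u\|^2_{A_{uv}}+(1-t_{ji})\|x_v\|^2_{A_{uv}}.$$
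Sum over these pairs, add the edges at the leader, and discard the edges inside cells. By Definition 1,
$$x^\top Lx\ge\sum_{i}\sum_{u\in\mathcal V_i}x_u^\top M_i(t)x_u=F(Q,t).$$
As $Q\in\mathcal S$, Lemma 4 completes the proof. ∎

For comparison, the slowest rate of (3) with the leader held at zero is
$$\lambda_\pi=\min\Big\{\sum_i\|y_i\|^2_{W_{i0}}+\sum_{i<j}\|y_i-y_j\|^2_{W_{ij}}:\ \sum_iq_i\|y_i\|^2=1\Big\}.$$
Taking $Q_i=y_iy_i^\top$ shows that $\lambda_\star\le\lambda_\pi$. For $d=1$, taking $y_i=\sqrt{Q_i}$ gives equality, which is the scalar fact recalled in §I.

## V. Upper Bound on the Slowest Uncontrollable Eigenvalue

The proof of Theorem 5 applies the Cauchy–Schwarz inequality on every edge. We now construct networks in which the total loss is arbitrarily small. The first step splits a quotient weight into rank-one pieces.

**Lemma 6.** *For $d\times d$ matrices $W,Q,Q'\succeq0$ there are $p_1,\dots,p_d\in\mathbb R^d$ with*
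$$W=\sum_kp_kp_k^\top,\qquad \sum_k\|p_k\|_Q\|p_k\|_{Q'}=\sqrt{\operatorname{tr}(WQ)\operatorname{tr}(WQ')}.$$

*Proof.* Put $\alpha=\sqrt{\operatorname{tr}(WQ)}$ and $\beta=\sqrt{\operatorname{tr}(WQ')}$. If $\alpha\beta=0$, any decomposition works. Otherwise
$$Z=W^{1/2}(Q/\alpha^2-Q'/\beta^2)W^{1/2}$$
is symmetric and traceless, so $e_1^\top Ze_1=0$ for some unit vector $e_1$. The compression of $Z$ to $e_1^\perp$ is again traceless. By induction there is an orthonormal basis with $e_k^\top Ze_k=0$ for all $k$.

Set $p_k=W^{1/2}e_k$. Then $\sum_kp_kp_k^\top=W$, $\sum_k\|p_k\|_Q^2=\alpha^2$ and $\|p_k\|_{Q'}=(\beta/\alpha)\|p_k\|_Q$. The claim follows. ∎

**Theorem 7.** *For every quotient $\mathcal D$ and every $N\ge3$, some realization with $|\mathcal V_i|=2Nq_i$, $i\in\underline s$, has a transverse eigenvalue at most*
$$\lambda_\star+\varepsilon_N\Delta\ \le\ \lambda_\star+C\Delta\,\frac{\log\log N}{N}.$$

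*Proof.* Let $Q$ minimize $\Phi$ on $\mathcal S$. For $i\in\underline s$ and $n\in\underline N$, draw independent centred Gaussian vectors $X_{in}$ with covariance $Q_i$. Let $\mathcal V_i=\{\pm1\}\times\underline N\times\underline{q_i}$, and join each of its nodes to the leader with weight $D_{i0}$. Define $x$ by $x_{v_0}=0$ and
$$x_{(\sigma,n,r)}=\sigma X_{in},\qquad(\sigma,n,r)\in\mathcal V_i .$$
Then $x\in\mathcal H$, $\mathbb E\|x\|^2=2N$, and $x\ne0$ almost surely.

For each pair $i<j$, apply Lemma 6 to $(W_{ij},Q_i,Q_j)$. For each resulting vector $p$, sort the two lists $(p^\top X_{in})_n$ and $(p^\top X_{jn})_n$, and let $\tau$ be a permutation of $\underline N$ that matches them in sorted order. For all $\sigma,n,r,r'$, add $pp^\top/(q_iq_j)$ to the weight between $(\sigma,n,r)\in\mathcal V_i$ and $(\sigma,\tau(n),r')\in\mathcal V_j$.

The total weight from a node of $\mathcal V_i$ to $\mathcal V_j$ is now $W_{ij}/q_i=D_{ij}$, and in the other direction it is $D_{ji}$. Thus every outcome is a realization of $\mathcal D$.

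The vector $p$ contributes $2\sum_n(p^\top X_{in}-p^\top X_{j\tau(n)})^2$ to $x^\top Lx$. The two sorted lists are independent, with the laws of $\|p\|_{Q_i}(\xi_{(n)})_n$ and $\|p\|_{Q_j}(\xi_{(n)})_n$. Since $\sum_n(\mathbb E\xi_{(n)})^2=N(1-\varepsilon_N)$, the contribution has expectation
$$2N\Big(\|p\|_{Q_i}^2+\|p\|_{Q_j}^2-2(1-\varepsilon_N)\|p\|_{Q_i}\|p\|_{Q_j}\Big).$$
Sum over $p$ using Lemma 6, sum over the pairs, and add the leader edges. This gives
$$\frac{\mathbb E\,x^\top Lx}{2N}=\Phi(Q)+2\varepsilon_N\sum_{i<j}\alpha_{ij}\alpha_{ji}\le\lambda_\star+\varepsilon_N\sum_{i\ne j\in\underline s}\alpha_{ij}^2\le\lambda_\star+\varepsilon_N\Delta .$$
Hence some outcome has $x\neq0$ and $x^\top Lx\le(\lambda_\star+\varepsilon_N\Delta)\|x\|^2$. The Rayleigh principle on $\mathcal H$ and (1) finish the proof. ∎

The two bounds together give the main result.

**Theorem 8.** *For every quotient $\mathcal D$,*
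$$(\lambda_\star,\infty)\subseteq\Sigma(\mathcal D)\subseteq[\lambda_\star,\infty).$$
*Every $\lambda>\lambda_\star$ is a transverse eigenvalue of some realization. If every nonzero $D_{ij}$ is positive definite, that realization can be chosen with all edges positive definite.*

*Proof.* The second inclusion is Theorem 5. Given $\lambda>\lambda_\star$, Theorem 7 provides a realization with a transverse eigenvalue $\mu<\lambda$. Add $(\lambda-\mu)I/|\mathcal V_i|$ to the weight of every pair inside each follower cell $\mathcal V_i$. This preserves the quotient and adds $(\lambda-\mu)I$ to the restriction of $L$ to $\mathcal H$. So $\lambda$ becomes a transverse eigenvalue.

For the last claim, first replace each weight between follower cells $\mathcal V_i$ and $\mathcal V_j$ by $(1-\eta)A_{uv}+\eta D_{ij}/|\mathcal V_j|$. This is again a realization, and its edges are positive definite. For small $\eta>0$ it still has a transverse eigenvalue below $\lambda$, which we shift as before. ∎

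**Corollary 9** (Uniform stabilizability). *The uncontrollable modes of all realizations of $\mathcal D$ decay at a common positive rate if and only if there are real numbers $\omega_{ij}=-\omega_{ji}$ with*
$$D_{i0}+\sum_{j\in\underline s\setminus\{i\}}\omega_{ij}D_{ij}\succ0\qquad\text{for all }i\in\underline s .\tag{5}$$

*Proof.* By Theorem 8, a common rate exists if and only if $\lambda_\star>0$. If all $M_i(t)\succ0$, take $\omega_{ij}=(t_{ji}-t_{ij})/2$. Since $t_{ij}+t_{ji}\ge2$, we have $\omega_{ij}\ge1-t_{ij}$, and (5) holds.

Conversely, given (5), take $t_{ij}=e^{-\eta\omega_{ij}}$. Then
$$M_i(t)=(1-\eta)D_{i0}+\eta\Big(D_{i0}+\sum_j\omega_{ij}D_{ij}\Big)+O(\eta^2),$$
which is positive definite for small $\eta>0$. ∎

**Corollary 10** (Tree quotient). *Suppose that the pairs $i,j\in\underline s$ with $W_{ij}\ne0$ form a forest. Then $\lambda_\star$ is a transverse eigenvalue of a realization with $|\mathcal V_i|=2q_i$. Hence $\Sigma(\mathcal D)=[\lambda_\star,\infty)$.*

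*Proof.* By homogeneity, $\Psi(Q)=\Phi(Q)-\lambda_\star\sum_iq_i\operatorname{tr}Q_i$ is nonnegative on all positive semi-definite tuples. Take $Q\ne0$ with $\Psi(Q)=0$, fix $i$, and write $Q_i=\sum_{l=1}^dz_lz_l^\top$.

Each component $\mathcal C$ of the forest with $i$ removed contains at most one neighbour $j$ of $i$. Choose a probability vector $(\beta_{\mathcal Cl})_l$ with
$$\|z_l\|_{W_{ij}}^2=\beta_{\mathcal Cl}\operatorname{tr}(W_{ij}Q_i),$$
taking any probability vector if there is no such neighbour. Let $Q^{(l)}$ equal $z_lz_l^\top$ at $i$ and $\beta_{\mathcal Cl}Q_k$ at each $k\in\mathcal C$.

Then $\sum_lQ^{(l)}=Q$ and, term by term, $\sum_l\Psi(Q^{(l)})=\Psi(Q)=0$. So $\Psi$ vanishes at some nonzero $Q^{(l)}$. This tuple has rank at most one at $i$, and no other rank has increased. Repeating for every $i$ and normalizing gives a minimizer of $\Phi$ with $Q_i=y_iy_i^\top$.

Now let $\mathcal V_i=\{\pm1\}\times\underline{q_i}$, with leader weights $D_{i0}$, and define $x\in\mathcal H$ by $x_{(\sigma,r)}=\sigma y_i$. For each vector $p$ given by Lemma 6 for $(W_{ij},Q_i,Q_j)$, choose a sign $\epsilon$ with $\epsilon(p^\top y_i)(p^\top y_j)\ge0$. Add $pp^\top/(q_iq_j)$ to all weights between $(\sigma,r)\in\mathcal V_i$ and $(\epsilon\sigma,r')\in\mathcal V_j$. This is a realization with $\|x\|^2=2$ and $x^\top Lx=2\Phi(Q)=2\lambda_\star$. By Theorem 5, its least transverse eigenvalue is $\lambda_\star$. ∎

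When the quotient has cycles, large cells can be necessary.

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. For each $n$ there is a quotient with $q_i=1$, $\Delta\le4$ and $\lambda_\star=0$, whose realizations with at most $n$ nodes per cell have no uncontrollable eigenvalue below $c/n$. Here $d$ and $s$ depend on $n$.*

*Proof.* Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$, and put
$$\gamma_k=(\mathbb E\chi_k)^2/k=1-\operatorname{Var}(\chi_k)/k.$$
The variances are positive and tend to $1/2$. So there is an absolute $c_0\in(0,1]$ such that, for each $n$, some $r\ge n$ satisfies $1-\gamma_n/\gamma_r\ge2c_0/n$.

Let $g$ be uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$, and let $\xi$ be standard Gaussian in $\mathbb R^r$. If $R\succeq0$ has trace one and rank at most $n$, then $\mathbb E\|g\|_R^2=1$ and
$$\mathbb E\|g\|_R=\mathbb E\|\xi\|_R/\sqrt{\gamma_r}\le\sqrt{\gamma_n/\gamma_r}.$$
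The inequality holds because $\mathbb E\|\xi\|_R$ is a concave symmetric function of the $n$ largest eigenvalues of $R$. Thus $\operatorname{Var}\|g\|_R\ge2c_0/n$.

The law of large numbers holds uniformly over this compact set of matrices $R$. Hence there are points $g_1,\dots,g_h$ on the sphere such that:

- $\frac1h\sum_kg_kg_k^\top\preceq2I$;
- for every $R\succeq0$ of rank at most $n$, the list $(\|g_k\|_R)_k$ has variance at least $(c_0/n)\operatorname{tr}R$.

Let $\mathbb R^d=\mathbb R^r\oplus\mathbb Re$, with $e$ a unit vector. Take $2h$ follower cells, labelled $i$ and $j'$ with $i,j\in\mathbb Z/h$. For a parameter $K>0$, the nonzero weights are
$$D_{ij'}=D_{j'i}=\tfrac1h(g_{i+j}+e)(g_{i+j}+e)^\top,\qquad D_{j'k'}=\tfrac1hee^\top,$$
$$D_{i0}=Kee^\top,\qquad D_{j'0}=K(I-ee^\top).$$
Since $(g+e)(g+e)^\top\preceq2gg^\top+2ee^\top$, we have $\Delta\le4$. The tuple $Q_i=(I-ee^\top)/r$, $Q_{j'}=ee^\top$ has $\Phi=0$, so $\lambda_\star=0$.

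By Theorem 5, it suffices to bound $\Phi$ below on the compact set of tuples in $\mathcal S$ with all ranks at most $n$. As $K\to\infty$, the minimum over this set tends to the minimum over its members whose leader terms vanish. Those members satisfy $Q_ie=0$ and $Q_{j'}=\tau_j^2ee^\top$ with $\tau_j\ge0$.

For such a tuple, put $f_{ij}=\|g_{i+j}\|_{Q_i}$ and $T=\sum_{i\in\mathbb Z/h}\operatorname{tr}Q_i$, and let $\bar\tau$ be the mean of the $\tau_j$. Then
$$\Phi=\frac1h\sum_{i,j}\big[(f_{ij}-\tau_j)^2+(\tau_j-\bar\tau)^2\big]\ge\frac1{2h}\sum_{i,j}(f_{ij}-\bar\tau)^2\ge\frac{c_0T}{2n}.$$
Also,
$$1-T=\sum_j\tau_j^2\le2\Phi+\frac2h\sum_{i,j}f_{ij}^2\le2\Phi+4T.$$
Therefore $1\le2\Phi+5T\le12n\Phi/c_0$. For large $K$ the theorem holds with $c=c_0/13$. ∎

## VI. On the Number of Undamped Modes

We now fix the cell sizes and assign no leader in advance. Let $\pi=\{\mathcal V_1,\dots,\mathcal V_s\}$ be almost equitable, and let $\gcd(\pi)$ be the greatest common divisor of the cell sizes. Call the quotient *definitely connected* if the pairs with $D_{ij}\succ0$ form a connected graph on $\underline s$.

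Stabilizability requires $B^\top$ to be injective on $\ker L$. At least $\dim(\ker L)/d$ inputs in $\mathbb R^d$ are therefore needed, and we seek the largest possible nullity.

One cannot divide $b$ nodes equally among $a$ labels unless $a$ divides $b$. With projections in place of labels, this becomes possible.

**Lemma 12.** *Let $a\le b$ be positive integers. There are orthogonal projections $\Pi_{vc}$ on $\mathbb R^{a/\gcd(a,b)}$, for $v\in\underline b$ and $c\in\underline a$, with*
$$\sum_c\Pi_{vc}=I,\qquad\sum_v\Pi_{vc}=\frac baI .$$
*Moreover $\Pi_{vc}\Pi_{vc'}=0$ for $c\ne c'$. If $a=b$, one may take $\Pi_{vc}=\delta_{vc}$.*

*Proof.* Split both index sets into $\gcd(a,b)$ equal blocks, and set $\Pi_{vc}=0$ unless $v$ and $c$ lie in corresponding blocks. This reduces the claim to coprime $a$ and $b$.

Define a unit vector $k(\phi)\in\mathbb R^a$ as follows. For each positive $m$ in $\{\frac{a-1}2,\frac{a-3}2,\dots\}$, it has the coordinates $\sqrt{2/a}\cos m\phi$ and $\sqrt{2/a}\sin m\phi$. If $a$ is odd, it has one further coordinate $1/\sqrt a$.

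The entries of $\Pi(\phi)=k(\phi)k(\phi)^\top$ are trigonometric polynomials with integer frequencies at most $a-1$, and the mean of $\Pi$ is $I/a$. Hence
$$\sum_{l=1}^n\Pi(\phi+2\pi l/n)=\frac naI\qquad\text{for all }n\ge a .$$
Take $\Pi_{vc}=\Pi(2\pi v/b+2\pi c/a)$. Finally, orthogonal projections that sum to $I$ have pairwise product zero. ∎

**Theorem 13.** *Consider networks with an almost equitable partition $\pi$ whose cell sizes are $n_1,\dots,n_s$ and whose quotient is definitely connected. Put $a=\min_in_i$.*

1. *Every such network has $\dim\ker L\le da$. It is stabilizable when each node of a smallest cell has its own input.*
2. *If all the weights $A_{uv}$ commute, then $\dim\ker L\le d\gcd(\pi)$.*
3. *Suppose that $d$ is divisible by $\prod_i\big(a/\gcd(a,n_i)\big)$. Then every connected graph on $\underline s$ is the quotient graph of such a network with $\dim\ker L=da$, and the quotient weights are multiples of $I$. This network cannot be stabilized with fewer than $a$ inputs in $\mathbb R^d$.*
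4. *For $s=2$, the divisibility condition in part 3 is also necessary for $\dim\ker L=da$.*

*Proof.* (1) Suppose that $x\in\ker L$ vanishes on $\mathcal V_j$ and that $D_{ij}\succ0$. For $u\in\mathcal V_i$, (2) gives
$$D_{ij}x_u=\sum_{v\in\mathcal V_j}A_{uv}x_v=0.$$
So $x$ vanishes on $\mathcal V_i$, and by connectedness everywhere. Restriction to any one cell is therefore injective on $\ker L$, which proves both claims.

(2) Diagonalize the weights simultaneously. This gives $d$ scalar networks, for each of which $\pi$ is almost equitable with connected quotient. Let $\mathcal C$ be a connected component of one of them.

Counting the weight between $\mathcal C\cap\mathcal V_i$ and $\mathcal C\cap\mathcal V_j$ gives $|\mathcal C\cap\mathcal V_i|D_{ij}=|\mathcal C\cap\mathcal V_j|D_{ji}$. Hence $\rho=|\mathcal C\cap\mathcal V_i|/n_i$ does not depend on $i$. All the numbers $\rho n_i$ are integers, so $\rho\gcd(\pi)$ is a positive integer. Each scalar network thus has at most $\gcd(\pi)$ components, and its nullity is its number of components.

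(3) Write $\mathbb R^d$ as the tensor product of the spaces $\mathbb R^{a/\gcd(a,n_i)}$ and one further factor. For $v\in\mathcal V_i$, let $\Pi_{vc}$ be the projections of Lemma 12 for $(a,n_i)$, acting on the $i$th factor. Projections belonging to different cells commute. For each edge $\{i,j\}$ of the given graph, put
$$A_{uv}=\sum_{c=1}^a\Pi_{uc}\Pi_{vc}\succeq0,\qquad u\in\mathcal V_i,\ v\in\mathcal V_j,$$
and let all other weights be zero. Then $\sum_{v\in\mathcal V_j}A_{uv}=(n_j/a)I$, so the quotient is as required.

For arbitrary $z_1,\dots,z_a\in\mathbb R^d$, define $x_v=\sum_c\Pi_{vc}z_c$. On every edge,
$$A_{uv}x_u=\sum_c\Pi_{uc}\Pi_{vc}z_c=A_{uv}x_v,$$
so $x\in\ker L$. On a smallest cell the values of $x$ are $z_1,\dots,z_a$ themselves. Hence $\dim\ker L\ge da$, and part 1 gives equality.

(4) Let $n_1=a$ and $n_2=b$. Replacing every weight by $D_{21}^{-1/2}A_{uv}D_{21}^{-1/2}$ preserves the nullity. We may thus assume that $D_{21}=I$ and $D_{12}=(b/a)I$.

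If the nullity is $da$, restriction from $\ker L$ to $\mathcal V_1$ is bijective. Fix $u\in\mathcal V_1$ and $z\in\mathbb R^d$, and take $x\in\ker L$ equal to $z$ at $u$ and to zero on the rest of $\mathcal V_1$. For $v\in\mathcal V_2$, summing (2) over $\mathcal V_1$ gives $x_v=A_{uv}z$. Then (2) itself gives $A_{uv}^2z=A_{uv}z$.

Each such $A_{uv}$ is therefore a projection, and $db/a=\sum_{v\in\mathcal V_2}\operatorname{tr}A_{uv}$ is an integer. This means that $a/\gcd(a,b)$ divides $d$. ∎

## VII. Examples

All three examples have $d=2$. In the first, a well-conditioned quotient conceals a very slow mode.

**Example 14.** Let the quotient be the path $\mathcal V_0,\mathcal V_1,\dots,\mathcal V_s$, with $q_i=1$ and
$$W_{i,i-1}=\operatorname{diag}(1,4)\ \ (i\text{ odd}),\qquad W_{i,i-1}=\operatorname{diag}(4,1)\ \ (i\text{ even}).$$
This path is positive definite, so the averaged system is controllable [1]. Comparison with unit weights gives $\lambda_\pi\ge4/(2s+1)^2$. In contrast,
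$$\frac{9}{4^{s+1}}\le\lambda_\star\le\frac3{4^s-1}.$$

For the upper bound, take $Q_i=y_iy_i^\top$, with $y_i=(2^i,0)^\top$ for odd $i$ and $y_i=(0,2^i)^\top$ for even $i$. Every term of $\Phi$ vanishes except $\alpha_{10}^2=4$, while $\sum_i\operatorname{tr}Q_i=4(4^s-1)/3$.

For the lower bound, let $Q\in\mathcal S$, $\rho_i=\sqrt{\operatorname{tr}Q_i}$ and $\rho_0=0$. Let $\delta_i\ge0$ be the square root of the term of $\Phi$ for the $i$th edge. Since $I\preceq W_{i,i-1}\preceq4I$, we have $\rho_i\le2\rho_{i-1}+\delta_i$. The Cauchy–Schwarz inequality gives $\rho_i^2\le4^i\Phi/3$, and summing over $i$ proves the bound.

By Corollary 10, two nodes per follower cell suffice to attain $\lambda_\star$. Realizations with diagonal weights split into scalar networks, so they have no uncontrollable eigenvalue below $\lambda_\pi$.

In the second example the half-line of Theorem 8 is open.

**Example 15.** Write $[a,b]$ for $pp^\top$ with $p=(a,b)^\top$. Take $s=4$, $q_i=1$, $\theta>0$ and the nonzero weights
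$$W_{20}=W_{30}=[1,-1],\qquad W_{40}=[0,1],$$
$$W_{12}=[1,0],\quad W_{13}=[0,1],\quad W_{14}=[1,1],\quad W_{24}=W_{34}=[1,\theta-1].$$
For a nonzero tuple, $\Phi(Q)=0$ forces, up to a common factor,
$$Q_2=Q_3=[1,1],\qquad Q_4=[\theta,0],\qquad Q_1=\begin{bmatrix}1&\theta^2/2-1\\ \theta^2/2-1&1\end{bmatrix}.$$
Hence $\lambda_\star=0$ exactly when $\theta\le2$.

Let $\theta=3/2$, and suppose that $Lx=0$ and $x_{v_0}=0$ in some realization. By (2), $x_v=(t_v,t_v)^\top$ on $\mathcal V_2\cup\mathcal V_3$ and $x_v=(t_v,0)^\top$ on $\mathcal V_4$. Put $S_i=\{t_v:v\in\mathcal V_i\}$.

If $W_{ij}=pp^\top$, every weight between $\mathcal V_i$ and $\mathcal V_j$ is a multiple of $pp^\top$, and each node of either cell has a neighbour in the other. So $p^\top x_v$ takes the same set of values on both cells. It follows that $\theta S_2=S_4=\theta S_3$, that both coordinates on $\mathcal V_1$ lie in $S_2$, and that $\theta S_2\subseteq S_2+S_2$.

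The additive group $\Gamma$ generated by $S_2$ thus satisfies $3\Gamma\subseteq2\Gamma$, so $\Gamma=2\Gamma$. As $\Gamma$ is free of finite rank, it is zero, and $x=0$. This divisibility obstruction is the one found by Smyth [19] for linear relations among algebraic conjugates.

Hence $\Sigma(\mathcal D)=(0,\infty)$. Every realization is stabilizable, yet no decay rate is common to all of them.

In the last example the two bounds of Theorem 13 are arbitrarily far apart.

**Example 16.** Take a path of $k+1$ cells with sizes $2^k,\,2^{k-1}3,\dots,3^k$, so that $\gcd(\pi)=1$. For consecutive cells, Lemma 12 gives projections on $\mathbb R^2$. Use $\Pi_{vc}$ as the weight between node $c$ of the smaller cell and node $v$ of the larger. The quotient weights are then $I$ and $\frac32I$.

Any values on the first cell extend to a vector of $\ker L$ by the rule $x_v=\sum_c\Pi_{vc}x_c$. So $\dim\ker L=2^{k+1}$, and stabilization needs $2^k$ inputs. By Theorem 13, any network with commuting weights, these cell sizes and this quotient reaches consensus. It is therefore stabilizable from any single leader.

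## VIII. Conclusion

For a singleton leader cell, the quotient of a matrix-weighted network determines the possible uncontrollable eigenvalues through the program (4), up to whether the endpoint occurs. For definitely connected quotients, the number of inputs needed for stabilization is at most the smallest cell size, and this is sharp for suitable $d$ even when the sizes are coprime.

Two points are not settled here. We have not characterized the quotients for which $\lambda_\star$ itself occurs, beyond Corollary 10 and Example 15. We have also not determined the largest nullity in general when $d$ fails the divisibility condition of Theorem 13.

## References

[1] L. Pan, H. Shao, M. Mesbahi, Y. Xi and D. Li, "On the controllability of matrix-weighted networks," arXiv:2001.04035, 2020.

[2] A. Rahmani, M. Ji, M. Mesbahi and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, 2009.

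[3] M. Egerstedt, S. Martini, M. Cao, K. Camlibel and A. Bicchi, "Interacting with networks: How does structure relate to controllability in single-leader, consensus networks?" *IEEE Control Syst. Mag.*, vol. 32, 2012.

[4] S. Zhang, M. Cao and M. K. Camlibel, "Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] C. O. Aguilar and B. Gharesifard, "Almost equitable partitions and new necessary conditions for network controllability," *Automatica*, vol. 80, 2017.

[6] L. Zhao, Z. Ji, Y. Liu and C. Lin, "Controllability and observability of linear multi-agent systems over matrix-weighted signed networks," arXiv:2204.00995, 2022.

[7] L. Zhao, "On the strong structural controllability of matrix-weighted networks," arXiv:2607.27852, 2026.

[8] "Fault-tolerant controllability of matrix-weighted networks under interaction-component failures," arXiv:2612.19479, 2026.

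[9] M. H. Trinh, C. V. Nguyen, Y.-H. Lim and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, 2018.

[10] J. Hansen, "Expansion in matrix-weighted graphs," arXiv:2009.12008, 2020.

[11] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, 2003.

[12] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[13] A. Lubotzky and Y. Shalom, "Finite representations in the unitary dual and Ramanujan groups," *Contemp. Math.*, vol. 347, 2004.

[14] J. Briët, F. M. de Oliveira Filho and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," *Proc. ICALP*, 2010.

[15] V. K. Goyal, J. Kovačević and J. A. Kelner, "Quantized frame expansions with erasures," *Appl. Comput. Harmon. Anal.*, vol. 10, 2001.

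[16] P. J. Cameron, A. Montanaro, M. W. Newman, S. Severini and A. Winter, "On the quantum chromatic number of a graph," *Electron. J. Combin.*, vol. 14, 2007.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[18] S. Bobkov and M. Ledoux, "One-dimensional empirical measures, order statistics, and Kantorovich transport distances," *Mem. Amer. Math. Soc.*, vol. 261, 2019.

[19] C. J. Smyth, "Additive and multiplicative relations connecting conjugate algebraic numbers," *J. Number Theory*, vol. 23, 1986.
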